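# A Third Material Defeats Semidefinite Relaxation: Sharp Power Laws in Optimal Design with a Quadratic Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** For two materials, one linear state equation and a cost quadratic in the gradient, Fidalgo Prieto and Pedregal bounded the relaxed integrand from below by a semidefinite program. We show that with a third material no finite program of this kind gives the relaxation in general. We assume that the first two conductivities have a non-singular difference and that the costs satisfy a resonance condition. In every dimension $N\ge2$, along an explicit family of mean fields, the integrand then exceeds the semidefinite bound by an amount of exact order $\theta^K$. Here $\theta$ is the small proportion of the third material and $K>1$ is explicit. Laminates reach this order precisely when their rank is at least of order $(\log 1/\theta)^{3/2}$. For any three positive definite conductivities with such a difference, there are positive definite costs for which $K$ is irrational, so that the relaxed integrand is not semialgebraic. For suitably aligned data, the same power law governs the infimum of a Dirichlet design problem on a cube.

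*Mathematics Subject Classification:* Primary 49J45.

## 1. Introduction

Consider a body that occupies a bounded domain $\Omega\subset\mathbb R^N$, $N\ge2$, and is made of three materials, labelled $j=0,1,2$. Material $j$ has a symmetric conductivity matrix $L_j$ and a symmetric cost matrix $Q_j$, and is used in the proportion $t_j$. A design is a measurable partition of $\Omega$, with characteristic functions $\mathcal X_j$. The design problem is

$$
(\mathcal P)\quad
\begin{cases}
\text{Minimize in }\mathcal X: & I(\mathcal X)=\displaystyle\int_\Omega\sum_j\mathcal X_j\,\nabla u\cdot Q_j\nabla u\,dx\\[2mm]
\text{subject to} & \operatorname{div}\Big(\sum_j\mathcal X_jL_j\nabla u\Big)=0\ \text{ in }\Omega,\\[1mm]
& u=u_0\ \text{ on }\partial\Omega,\qquad \displaystyle\int_\Omega\mathcal X_j\,dx=t_j|\Omega|.
\end{cases}
$$

For two isotropic materials with isotropic quadratic costs, explicit relaxations are known ([10], [15]). For two anisotropic materials there is an integral representation ([7]). Fidalgo Prieto and Pedregal [9] treated two materials with arbitrary symmetric matrices such that $L_1-L_0$ is non-singular. They obtained a lower bound from a small semidefinite program and asked when laminates of low rank make it exact. Our aim is to find a limit to this approach. We show that one more material can put the relaxation beyond every finite semidefinite program and every fixed rank of lamination, and we measure both failures.

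We need some notation. Write $z=(\xi,\tau)\in\mathbb R^N\times\mathbb R^N$ for a field and a current, and put

$$\omega(z)=\xi\cdot\tau,\qquad \Lambda_j=\{(\xi,L_j\xi):\xi\in\mathbb R^N\}.$$

As in [9], the relaxed integrand is

$$W(t,\lambda,\rho)=\inf\sum_jt_j\int\xi\cdot Q_j\xi\,d\nu_j. \tag{1}$$

The infimum is taken over probability measures $\nu_j$ on $\Lambda_j$ such that $\nu=\sum_jt_j\nu_j$ is a homogeneous div-curl Young measure with barycenter $(\lambda,\rho)$. We write $W_r$ for the infimum restricted to laminates of rank at most $r$. Both notions are recalled in Section 2, and $\inf\emptyset=+\infty$.

If the Young measure condition is replaced by the single identity $\int\omega\,d\nu=\lambda\cdot\rho$, we obtain the three-phase version $LB$ of the bound in [9]. In terms of the first and second moments $\lambda_j,X_j$ of $\xi$, it is the infimum of $\sum_jt_j\operatorname{tr}(Q_jX_j)$ subject to

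$$\sum_jt_j\lambda_j=\lambda,\quad \sum_jt_jL_j\lambda_j=\rho,\quad \sum_jt_j\operatorname{tr}(L_jX_j)=\lambda\cdot\rho,\quad X_j\ge\lambda_j\lambda_j^\top .$$

Thus $LB\le W\le W_r$. We work under the following hypothesis.

**(H)** *The matrix $L_1-L_0$ is non-singular. For some $\gamma\in\mathbb R$, the matrices $R_j=Q_j-\gamma L_j$ satisfy $R_0,R_1\ge0$ and $R_2>0$. The kernels of $R_0,R_1$ are lines $\mathbb Rv_0,\mathbb Rv_1$, where*

$$v_0\cdot L_0v_0=v_1\cdot L_1v_1=1,\qquad v_0\cdot(L_0+L_1)v_1=K+K^{-1}\quad\text{for some }K>1. \tag{2}$$

For positive definite conductivities this is a resonance condition: the least generalized eigenvalue, which is the multiplier in [9], is shared by materials $0$ and $1$. Hypothesis (H) itself does not require ellipticity.

Put $p_j=(v_j,L_jv_j)$ for $j=0,1$. Fix $0<m<1$ and $\beta_0,\beta_1>0$ with $K^{-1}<\beta_1/\beta_0<K$, and consider the family

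$$(\lambda,\rho)=(1-m)\beta_0p_0+m\beta_1p_1,\qquad t(\theta)=\big((1-\theta)(1-m),\,(1-\theta)m,\,\theta\big). \tag{3}$$

The positive constants $c,C,\theta_0$ depend only on the matrices and, in statements about (3), on $m,\beta_0,\beta_1$. The values of $c$ and $C$ may change from line to line.

**Theorem 1.1.** *Assume* (H). *For all $(t,\lambda,\rho)$,*

$$W(t,\lambda,\rho)\ge\gamma\,\lambda\cdot\rho+c\,t_2^K\,(|\lambda|^2+|\rho|^2). \tag{4}$$

*Along the family* (3), *for $0<\theta<\theta_0$, we have $LB=\gamma\,\lambda\cdot\rho$ and*

$$c\,\theta^K\le W-LB\le C\,\theta^K. \tag{5}$$

**Theorem 1.2.** *Assume* (H), *and put $\ell=\log(1/\theta)$ and $g=\min\{\ell,\ell^3/r^2\}$. Along the family* (3), *for $0<\theta<\theta_0$ and all $r\ge5$,*

$$c\,\theta^Ke^{cg}\le W_r-LB\le C\,\theta^Ke^{Cg}. \tag{6}$$

*The lower bound holds for all $r\ge1$. In particular, $(W_{r(\theta)}-LB)/(W-LB)$ stays bounded as $\theta\to0$ if and only if $\liminf r(\theta)/\ell^{3/2}>0$.*

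A function is semialgebraic if its graph is a finite Boolean combination of sets defined by polynomial inequalities with real coefficients. By the Tarski–Seidenberg theorem ([3]), this class contains the value of every finite semidefinite or polynomial program whose data depend semialgebraically on $(t,\lambda,\rho)$.

**Corollary 1.3.** *Let $N\ge2$, let $L_0,L_1,L_2$ be positive definite, and let $L_1-L_0$ be non-singular. There are positive definite $Q_0,Q_1,Q_2$ for which* (H) *holds with $K$ irrational. For these data $W$ is not semialgebraic. Moreover, for every semialgebraic function $B\le W$ there is $K'>K$ such that, along* (3),

$$(B-LB)_+=O(\theta^{K'})\qquad\text{as }\theta\to0 .$$

So any such lower bound recovers a vanishing fraction of the gap (5). The power law also appears in the value of $(\mathcal P)$ itself.

**Theorem 1.4.** *Let $\Omega=(0,1)^N$ and $u_0=x_1$. Let the $L_j$ be positive definite, with $L_1-L_0$ non-singular, $L_0e_1=\alpha_0e_1$, $L_1e_1=\alpha_1e_1$ and $\alpha_0<\alpha_1$. Let $Q_0,Q_1\ge0$ have kernel $\mathbb Re_1$, and let $Q_2>0$. For fixed $0<m<1$ and the proportions $t(\theta)$, $0<\theta<\theta_0$,*

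$$c\,\theta^{\sqrt{\alpha_1/\alpha_0}}\le\inf(\mathcal P)\le C\,\theta^{\sqrt{\alpha_1/\alpha_0}} .$$

For example, take the isotropic conductivities $1,2,3$ and the cost
$$\int_\Omega\Big(\sum_{i\ge2}|\partial_iu|^2+\mathcal X_2|\partial_1u|^2\Big)dx.$$
In every dimension $N\ge2$ the infimum is of order $\theta^{\sqrt2}$.

The closest earlier results are planar. There, a solution for a scalar conductivity in $[K^{-1},K]$ is a component of a $K$-quasiregular map, and $\theta^K$ is the power in Astala's area distortion theorem [2]. Nesi [14] used that theorem to bound effective conductivities, and the associated staircase laminates go back to Milton [11] and Faraco [8]. We claim no novelty for the exponent in that setting, or for the staircase. The recent work [1] on the Beurling–Ahlfors transform belongs to the same circle of ideas. The reduction to quasiregular maps is not available for $N\ge3$. Even for $N=2$, the exponent in (2) depends on the cost and can be smaller than the one given by the contrast of the materials.

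Our lower bound comes from a new div-curl quasiconvex function. Its main part is a separately convex function of Burkholder type, built by integrating elementary ones, as is customary for martingale inequalities ([13]). The link between separate convexity and quasiconvexity is Müller's theorem on diagonal matrices [12]. We need a quantitative form of that link, and obtain it from the heat flow. Heat extensions were combined with Bellman functions by Petermichl and Volberg [16], and Bruno and Pasqualotto [5] use monotonicity along the heat flow to prove quasiconvexity. A loss of order $r^{-2}$ for staircases with $r$ steps is known in information complexity ([4]). In Theorem 1.2 it has to be controlled uniformly in $\theta$, and for laminates in all directions.

Section 2 collects the facts about Young measures that we use. Section 3 introduces coordinates and evaluates $LB$. Section 4 constructs the quasiconvex function, and Section 5 proves the lower bounds. The matching laminates are built in Section 6. Section 7 treats the Dirichlet problem, and Section 8 contains final remarks.

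## 2. Div-curl Young measures and laminates

A *div-curl field* is a field $z=(\xi,\tau)$ with $\operatorname{curl}\xi=0$ and $\operatorname{div}\tau=0$. A *homogeneous div-curl Young measure* is a Young measure, independent of $x$, generated by a sequence of such fields that is bounded in $L^2$. We write $\bar\nu$ for the barycenter of $\nu$.

A continuous function $\Phi$ is *div-curl quasiconvex* if
$$\int_{\mathbb T^N}\Phi(z)\,dx\ge\Phi\Big(\int_{\mathbb T^N}z\,dx\Big)$$
for every smooth periodic div-curl field. Both $\omega$ and $-\omega$ have this property.

**Proposition 2.1** (Fonseca and Müller [6, Lemma 2.15 and Theorem 4.1]). *Let $\nu$ be a homogeneous div-curl Young measure. Then $\int\Phi\,d\nu\ge\Phi(\bar\nu)$ for every div-curl quasiconvex $\Phi$ with $|\Phi(z)|\le C(1+|z|^2)$. Moreover, $\nu$ is generated on the unit cube by div-curl fields $z_k$ with $|z_k|^2$ equi-integrable.*

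**Definition 2.2.** Dirac masses are the laminates of rank $0$. A laminate of rank at most $r$ is a convex combination of two laminates $\nu',\nu''$ of rank at most $r-1$ with $\omega(\bar\nu'-\bar\nu'')=0$. Equal barycenters are allowed.

**Lemma 2.3** ([15]; see [9, Lemma 2.5]). *Every laminate of finite rank is a homogeneous div-curl Young measure.*

## 3. Reduction to a plane. The semidefinite bound

Hypothesis (H) is in force from now on. If $\nu=\sum_jt_j\nu_j$ satisfies $\int\omega\,d\nu=\lambda\cdot\rho$, its cost in (1) is $\gamma\,\lambda\cdot\rho+J$, where

$$J=\sum_jt_j\int\xi\cdot R_j\xi\,d\nu_j\ge0 .$$

Since $L_1-L_0$ is non-singular, $\mathbb R^{2N}=\Lambda_0\oplus\Lambda_1$. Every $z$ can therefore be written uniquely as

$$z=s_0p_0+s_1p_1+z',\qquad z'=(\eta_0,L_0\eta_0)+(\eta_1,L_1\eta_1),\quad\eta_j\perp v_j .$$

Define the linear coordinates

$$a=\frac{Ks_0+s_1}{\sqrt K},\qquad b=\frac{s_0+Ks_1}{\sqrt K}.$$

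Then $z=aw_1+bw_2+z'$ for a basis $w_1,w_2$ of the plane $\Pi=\operatorname{span}(p_0,p_1)$, and (2) gives

$$\omega(aw_1+bw_2)=ab. \tag{7}$$

We identify $\Pi$ with the $(a,b)$-plane. By (7), lamination is possible along its horizontal and vertical lines. The line $\{a=Kb\}$ lies in $\Lambda_0$, the line $\{b=Ka\}$ lies in $\Lambda_1$, and mass of the corresponding material on these lines contributes nothing to $J$.

Let $d(a,b)$ be the distance to the union of the two lines, and put

$$y=\min\{a,b\},\qquad Y=\max\{a,b\},\qquad \mathcal E(z)=d(a,b)^2+|z'|^2 .$$

On each $\Lambda_j$ we have $\mathcal E(z)\le C\,\xi\cdot R_j\xi$. On $\Lambda_2$ we also have $|z|^2\le C\,\xi\cdot R_2\xi$. Together with Chebyshev's inequality, this gives

$$\int\mathcal E\,d\nu\le CJ,\qquad t_2\le\nu\{y\le\varepsilon\}+C\varepsilon^{-2}J\quad(\varepsilon>0). \tag{8}$$

**Lemma 3.1.** *Along* (3), *$LB=\gamma\,\lambda\cdot\rho$ for small $\theta$.*

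*Proof.* We need a measure admissible for $LB$ with $J=0$. Take $\nu_2=\delta_0$, let $\nu_0$ be the Dirac mass at $\beta_0p_0/(1-\theta)$, and let $\nu_1$ be supported on $\mathbb Rp_1$ with mean $\beta_1p_1/(1-\theta)$. The barycenter is $(\lambda,\rho)$. We can choose the variance of $\nu_1$ so that $\int\omega\,d\nu=\lambda\cdot\rho$, provided that

$$\lambda\cdot\rho\ge\frac{(1-m)\beta_0^2+m\beta_1^2}{1-\theta}.$$

This holds for small $\theta$, because

$$\lambda\cdot\rho-(1-m)\beta_0^2-m\beta_1^2=\frac{m(1-m)}K\,(K\beta_0-\beta_1)(K\beta_1-\beta_0)>0.\qquad\square$$

The semidefinite program thus places the third material in zero field at no cost. We shall bound the mass that a Young measure can place near zero.

## 4. A div-curl quasiconvex function

Put $q=2/(K-1)$, so that $1+2/q=K$, and write $\hat y=\max\{1,y\}$. Let $\mu(s)=(s-1)s^{-q-4}$ for $s\ge1$, and $\mu(s)=0$ otherwise. Define

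$$G_s(a,b)=(a-s)_+(b-s)_+-(a-s)(b-s)=(s-y)_+(Y-s),$$

$$F(a,b)=\int_1^\infty G_s(a,b)\,\mu(s)\,ds .$$

Each $G_s$ is separately convex. The moments $\mu_i=\int s^i\mu\,ds$, $i=0,1,2$, are finite and positive.

**Lemma 4.1.** *The function $F$ is $C^2$, separately convex and of at most quadratic growth, and $|F_{ab}|\le C\hat y^{-q-2}$. Moreover,*

$$F\ge-y^{-q}/q\quad\text{if }y>0,\qquad\qquad F\le Cd^2-c\,(\hat y^{-q-1}+y_-^2)\quad\text{everywhere.} \tag{9}$$

*Proof.* The growth bound is clear. Differentiation gives the continuous functions

$$F_{aa}=(b-a)_+\mu(a),\qquad F_{bb}=(a-b)_+\mu(b),\qquad F_{ab}=-\int_y^\infty\mu\,ds .$$

If $y>0$, then $G_s\ge-s^2\mathbf 1_{\{s>y\}}$. Since $\mu(s)\le s^{-q-3}$, the first inequality in (9) follows.

For the second, suppose first that $y\ge0$. Put $e=(Y-Ky)_+$, so that $e\le Cd$. Then

$$F\le f(y)+Ce\,\hat y^{-q-1},\qquad f(y)=F(Ky,y)=\int_y^\infty(s-y)(Ky-s)\mu(s)\,ds .$$

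For $k>0$ and $y>0$,

$$\int_y^\infty(s-y)(Ky-s)s^{-k-3}ds=\frac{(K-1)k-2}{k(k+1)(k+2)}\,y^{-k}.$$

This vanishes for $k=q$ and is positive for $k=q+1$. Hence $f(y)=-c_*y^{-q-1}$ for $y\ge1$, with $c_*>0$.

On $[0,1]$ the function $f(y)=-\mu_2+(K+1)\mu_1y-K\mu_0y^2$ is concave, and $f'(1)=(q+1)c_*>0$. So $f\le f(1)=-c_*$ there. For all $y\ge0$ we obtain

$$F\le(Ce-c_*)\,\hat y^{-q-1}\le Cd^2-\tfrac12c_*\hat y^{-q-1}.$$

Now let $y<0$, so that $F=-\mu_2+\mu_1(y+Y)-\mu_0yY$. If $Y<y/(2K)$, then $F\le-\mu_2-\mu_0y^2/(2K)$. If $Y\ge y/(2K)$, the point lies in a closed cone that meets the two lines only at the origin. Then $|y|+|Y|\le Cd$, and so $F\le-\mu_2/2-y^2+Cd^2$. $\square$

The negative term in (9) leaves room to add some strict convexity.

**Lemma 4.2.** *There is $\Psi\in C^2(\mathbb R^2)$, of at most quadratic growth, such that*

$$\Psi\ge-y^{-q}/q\quad\text{if }y>0,\qquad\qquad\Psi\le Cd^2-c\,\mathbf 1_{\{y\le1\}}\quad\text{everywhere.} \tag{10}$$

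*In addition, if $A,B\in\mathbb R^N$ and $\delta\ge0$ satisfy $|A\cdot B|\le(|A|+|B|)\delta$, then at every point*

$$\Psi_{aa}|A|^2+2\Psi_{ab}\,A\cdot B+\Psi_{bb}|B|^2\ge-C\delta^2. \tag{11}$$

*Proof.* Define $\varphi$ by $\varphi''(s)=\max\{1,s\}^{-q-3}$ and $\varphi(+\infty)=\varphi'(+\infty)=0$. It is positive, decreasing and convex, and $\varphi(s)\le C(\max\{1,s\}^{-q-1}+s_-^2)$. Put

$$H(a,b)=\varphi(a)+\varphi(b)+\varphi(2Ka-b)+\varphi(2Kb-a).$$

We claim that

$$0\le H\le C(d^2+\hat y^{-q-1}+y_-^2),\qquad D^2H\ge c\,\hat y^{-q-3}\,\mathrm{Id}. \tag{12}$$

If $y\ge0$, all four arguments of $\varphi$ are at least $y-e$, where again $e=(Y-Ky)_+\le Cd$. When $e\le\hat y/2$, we have $\varphi(y-e)\le C(\hat y^{-q-1}+e^2)$. When $e>\hat y/2\ge1/2$, we have $\varphi(y-e)\le C(1+e^2)\le Ce^2$. If $y<0$, we use $H\le C(1+y^2+Y^2)$ and $|Y|\le|y|+Cd$. This proves the first part of (12).

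For the second, assume by symmetry that $b=y$. Then $2Kb-a\le(2K-1)\hat y$, so

$$D^2H[h,h]\ge\varphi''(b)h_2^2+\varphi''(2Kb-a)(2Kh_2-h_1)^2\ge c\,\hat y^{-q-3}|h|^2 .$$

Take $\Psi=F+\eta H$ with a small fixed $\eta>0$. Then (10) follows from (9) and (12). By Lemma 4.1 and (12), the left side of (11) is at least

$$c\,\hat y^{-q-3}(|A|+|B|)^2-C\hat y^{-q-2}(|A|+|B|)\delta\ \ge\ -C\hat y^{-q-1}\delta^2\ \ge\ -C\delta^2.\qquad\square$$

The differential constraints make $\nabla a$ and $\nabla b$ almost orthogonal in a suitable metric.

**Lemma 4.3.** *There is a positive definite symmetric matrix $S$ such that every smooth div-curl field satisfies, pointwise,*

$$|\nabla a\cdot S\nabla b|\le C(|\nabla a|+|\nabla b|)\,|\nabla z'| .$$

*Proof.* Write $w_i=(\xi^i,\tau^i)$. By (7), $\xi^i\cdot\tau^i=0$ and $\xi^1\cdot\tau^2+\xi^2\cdot\tau^1=1$. Let $\mathcal K$ be the kernel of the linear map

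$$(A,B)\mapsto(A\wedge\xi^1+B\wedge\xi^2,\ A\cdot\tau^1+B\cdot\tau^2).$$

We show that $\mathcal K\subset E_1\times E_2$ for subspaces with $E_1\cap E_2=\{0\}$. Let $(A,B)\in\mathcal K$.

Suppose that $\xi^1,\xi^2$ are independent. The first equation forces $A=k_1\xi^1+k\xi^2$ and $B=k\xi^1+k_2\xi^2$ for some scalars, and the second gives $k=0$. Take $E_i=\mathbb R\xi^i$.

Suppose that they are dependent. If both were non-zero, all the products $\xi^i\cdot\tau^j$ would vanish, which is impossible. So, by symmetry, we may assume that $\xi^2=0$ and $\xi^1\cdot\tau^2=1$. The first equation gives $A\in E_1=\mathbb R\xi^1$, and the second then gives $B\in E_2=(\tau^2)^\perp$.

Choose $S$ so that $E_1$ and $E_2$ are $S$-orthogonal. For a div-curl field, the image of $(\nabla a,\nabla b)$ under the linear map above has norm at most $C|\nabla z'|$. Hence $(\nabla a,\nabla b)$ is within $C|\nabla z'|$ of its orthogonal projection onto $\mathcal K$. Since $A\cdot SB=0$ on $\mathcal K$, the estimate follows. $\square$

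**Proposition 4.4.** *For $M$ large, $\Phi(z)=\Psi(a,b)+M|z'|^2$ is div-curl quasiconvex.*

*Proof.* Evolve each component of a smooth periodic div-curl field by $\partial_sz=\operatorname{div}(S\nabla z)$. The result is a div-curl field for every $s\ge0$, and it tends uniformly to the initial mean as $s\to\infty$.

Put $A=S^{1/2}\nabla a$ and $B=S^{1/2}\nabla b$. Integration by parts gives

$$-\frac d{ds}\int_{\mathbb T^N}\Phi(z)=\int_{\mathbb T^N}\Big(\Psi_{aa}|A|^2+2\Psi_{ab}A\cdot B+\Psi_{bb}|B|^2+2M|S^{1/2}\nabla z'|^2\Big).$$

By Lemma 4.3 we may apply (11) with $\delta=C|\nabla z'|$. The integrand is therefore non-negative for large $M$. So $\int\Phi(z)$ decreases to the value of $\Phi$ at the mean. $\square$

## 5. Lower bounds for Young measures and for laminates

Write $\bar z=\bar\nu$, and let $\bar a,\bar b,\bar y$ be the values of $a,b,y$ at $\bar z$.

**Proposition 5.1.** *If $\nu$ is a homogeneous div-curl Young measure with $\bar y>0$, then for every $\varepsilon>0$*

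$$\nu\{y\le\varepsilon\}\le C\Big(\frac\varepsilon{\bar y}\Big)^q+\frac C{\varepsilon^2}\int\mathcal E\,d\nu. \tag{13}$$

*Proof.* Apply Proposition 2.1 to $\Phi(\cdot/\varepsilon)$ and use (10):

$$-\frac1q\Big(\frac\varepsilon{\bar y}\Big)^q\le\Phi(\bar z/\varepsilon)\le\int\Phi(z/\varepsilon)\,d\nu\le\frac C{\varepsilon^2}\int\mathcal E\,d\nu-c\,\nu\{y\le\varepsilon\}.\qquad\square$$

*Proof of* (4). Let $\nu$ be admissible in (1). We may assume $t_2>0$. If $\bar y>0$, then (8) and (13) give

$$t_2\le C_*(\varepsilon/\bar y)^q+C_*\varepsilon^{-2}J.$$

Choosing $\varepsilon$ so that the first term on the right is $t_2/2$, we obtain

$$J\ge c\,t_2^{1+2/q}\,\bar y^2=c\,t_2^K\,\bar y^2. \tag{14}$$

It remains to replace $\bar y$ by $|\bar z|$. Each $L_j$ is positive definite on $\ker R_j$, so $L_j+CR_j>0$ for large $C$. Therefore

$$c|\bar z|^2\le c\int|z|^2d\nu\le\omega(\bar z)+CJ .$$

By (7), $\omega(\bar z)\le\bar a\bar b+C|\bar z||\bar z'|$, and by (8), $|\bar z'|^2\le CJ$. Hence $c|\bar z|^2\le\bar a\bar b+CJ$.

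If $\bar a\bar b\le0$, this proves (4). Otherwise, after the change $z\mapsto-z$ if necessary, $\bar y>0$ and $\bar a\bar b\le C\bar y|\bar z|$. Then $|\bar z|^2\le C(\bar y^2+J)$, and (4) follows from (14). $\square$

For laminates of bounded rank, (13) can be improved.

**Proposition 5.2.** *Let $\nu$ be a laminate of rank at most $r$, $r\ge1$. Let $0<2\varepsilon<\bar y$, and put $\ell_0=\log(\bar y/(2\varepsilon))$. Then*

$$\nu\{y\le\varepsilon/2\}\le C\Big(\frac\varepsilon{\bar y}\Big)^q\exp\big(-c\min\{\ell_0,\ell_0^3/r^2\}\big)+\frac C{\varepsilon^2}\int\mathcal E\,d\nu. \tag{15}$$

*Proof.* By scaling, we may take $\varepsilon=1$.

*Step 1: reduction to the plane.* The tree of the laminate defines a martingale $z_0=\bar z,z_1,\dots,z_r$ on a finite probability space, with filtration $(\mathcal F_n)$, such that $z_r$ has law $\nu$. At each node the two possible increments are multiples of one vector $\zeta$ with $\omega(\zeta)=0$. By (7),

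$$|a(\zeta)b(\zeta)|\le C\big(|a(\zeta)|+|b(\zeta)|+|\zeta'|\big)|\zeta'|,$$

and so $\min\{|a(\zeta)|,|b(\zeta)|\}\le C|\zeta'|$.

At each node, delete from the increments of $(a,b)$ the coordinate that realizes this minimum. We get a planar martingale $Z_n$, with $Z_0=(\bar a,\bar b)$, which moves along a single coordinate direction at each node. Orthogonality of martingale increments gives

$$\mathbb E\,|Z_r-(a,b)(z_r)|^2\le C\sum_n\mathbb E\,|z_n'-z_{n-1}'|^2\le C\int|z'|^2d\nu .$$

Let $y_n,Y_n$ be the smaller and larger coordinates of $Z_n$. Put $\Gamma=\{y_r\le1\}$ and $P_n=\mathbb E[d(Z_r)^2\mid\mathcal F_n]$. Then

$$P_0\le C\int\mathcal E\,d\nu,\qquad\nu\{y\le1/2\}\le\mathbb P(\Gamma)+C\int\mathcal E\,d\nu. \tag{16}$$

*Step 2: a supermartingale.* By (9), $F\le C_0d^2-c_0\mathbf 1_{\{y\le1\}}$ for some constants $C_0,c_0>0$. Since $F$ is separately convex,

$$U_n=C_0P_n-F(Z_n)$$

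is a supermartingale, and $U_n\ge c_0\,\mathbb P(\Gamma\mid\mathcal F_n)\ge0$.

Let $T$ be the first $n$ at which either $y_n\le2$, or $y_n>2$ and $P_n>y_n^{-q}$. Set $T=\infty$ if there is no such $n$. With $C_1=C_0+1/q$, define

$$y_n^*=\max\{2,y_n\},\qquad\widetilde U_n=\min\{U_n,\,C_1(y_n^*)^{-q}\},\qquad h_n=\big(\log(y_{n-1}^*/y_n^*)\big)_+ .$$

By (9), $\widetilde U_n=U_n$ for $n<T$.

*Step 3: the loss in one step.* We work on the event $\{T\ge n\}$. One coordinate is unchanged in step $n$, so $Y_n\ge y_{n-1}$. For $s<y_{n-1}$ it follows that

$$G_s(Z_{n-1})=0,\qquad G_s(Z_n)\ge(s-y_n^*)_+(y_{n-1}-s).$$

For the other values of $s$ we use Jensen's inequality for $G_s$. Since $\mu(s)\ge\frac12s^{-q-3}$ for $s\ge2$, we find

$$\mathbb E\Big[U_n+\tfrac12(y_n^*)^{-q}\phi(h_n)\,\Big|\,\mathcal F_{n-1}\Big]\le U_{n-1},\qquad\phi(h)=\int_1^{e^h}(s-1)(e^h-s)s^{-q-3}ds .$$

We have $\phi(h)\ge ch^3$ for $0\le h\le1$ and $\phi(h)\ge ce^h$ for $h\ge1$. With $\psi(h)=\min\{h,h^3\}$, this gives $\phi\ge c(e^\psi-1)$. So, for some $0<c_1\le1$,

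$$U_n+\tfrac12(y_n^*)^{-q}\phi(h_n)\ge\widetilde U_n\big(1+c_1(e^{\psi(h_n)}-1)\big)\ge\widetilde U_ne^{c_1\psi(h_n)} .$$

Consequently

$$\widetilde U_{n\wedge T}\exp\Big(c_1\sum_{k\le n\wedge T}\psi(h_k)\Big) \tag{17}$$

is a non-negative supermartingale, with initial value at most $C_1\bar y^{-q}$.

*Step 4: conclusion.* The event $\Gamma$ is covered by

$$\Gamma_1=\{T\le r,\ y_T\le2\},\qquad\Gamma_2=\{T\le r,\ y_T>2\}.$$

On $\Gamma_2$ we have $U_T\le C_1P_T$, by (9) and the definition of $T$. Hence $c_0\,\mathbb P(\Gamma\cap\Gamma_2)\le C_1P_0$.

On $\Gamma_1$ we have $\sum_{k\le T}h_k\ge\ell_0$. The steps with $h_k\le\ell_0/(2r)$ contribute at most $\ell_0/2$ to this sum. The remaining steps therefore give

$$\sum_{k\le T}\psi(h_k)\ge\frac{\ell_0}2\min\Big\{1,\frac{\ell_0^2}{4r^2}\Big\}.$$

Also $y_T^*=2$ on $\Gamma_1$, so $\widetilde U_T\ge c\,\mathbb P(\Gamma\mid\mathcal F_T)$ there. Taking expectations in (17) at $n=r$ yields

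$$\mathbb P(\Gamma\cap\Gamma_1)\le C\bar y^{-q}\exp\big(-c\min\{\ell_0,\ell_0^3/r^2\}\big).$$

Together with (16), these two bounds prove (15). $\square$

*Proof of the lower bound in* (6). Along (3), $\bar y$ is a fixed positive number. Define $\varepsilon$ by

$$(2\varepsilon/\bar y)^q=c_2\,\theta\,e^{c_3g},\qquad 0<c_2\le1,\quad0<c_3\le\tfrac12 .$$

Since $g\le\ell$, we have $\ell_0\ge\ell/(2q)$. Hence $\min\{\ell_0,\ell_0^3/r^2\}\ge cg$, with $c$ independent of $c_2,c_3$. For small $c_2,c_3$, the first term on the right of (15) is then at most $\theta/2$.

By (8), every admissible laminate of rank at most $r$ satisfies $\theta/2\le C\varepsilon^{-2}J$. That is, $J\ge c\,\theta^Ke^{2c_3g/q}$. $\square$

## 6. Laminates that match the lower bounds

Let $\bar z$ be as in (3). It lies in the open sector $\{0<b/K<a<Kb\}$ of $\Pi$. We use three constructions.

**Two simple laminates.** Splitting $\bar z$ horizontally or vertically onto the two lines gives laminates $\nu^+,\nu^-$ of materials $0$ and $1$, with $J=0$. Their proportions $m^\pm$ of material $1$ satisfy

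$$\frac{m^\pm}{1-m^\pm}=K^{\pm1}\,\frac{\beta_1}{\beta_0}\,\frac m{1-m},$$

so $m^-<m<m^+$. Mixtures of $\nu^+$ and $\nu^-$ realize every proportion in $[m^-,m^+]$, with barycenter $\bar z$, rank at most two and $J=0$.

**A core containing the third material.** Let $z_*=(\xi_*,\tau_*)$ be the point $(1,1)$ of $\Pi$. It equals $k_*(p_0+p_1)$ for some $k_*>0$. For a small fixed $\delta>0$, put

$$\zeta_2=(\xi_*,L_2\xi_*)\in\Lambda_2,\qquad\zeta=\frac{z_*-\delta\zeta_2}{1-\delta}.$$

These two points have the same first component, so $\omega(\zeta-\zeta_2)=0$. Write $\zeta=\zeta_0+\zeta_1$, where $\zeta_j\in\Lambda_j$ is close to $k_*p_j$. The function

$$s\mapsto\omega\Big(\frac{\zeta_1}s-\frac{\zeta_0}{1-s}\Big)$$

tends to $+\infty$ as $s\to0^+$. At $s=1/2$ it is close to $4k_*^2(2-K-K^{-1})<0$. It therefore vanishes at some $s\in(0,1/2)$, and $\zeta$ is the barycenter of a simple laminate of materials $0$ and $1$.

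We obtain a fixed laminate $\nu_*$ of rank at most two, with barycenter $z_*$, in which material $2$ has proportion $\delta$.

**A staircase.** Let $n\ge0$ be even and let $0\le h\le h_0:=\frac12\log K$. For $0\le i\le n$ put

$$z^i=\bar b\,e^{-ih}(e^h,1)\quad(i\text{ even}),\qquad z^i=\bar b\,e^{-ih}(1,e^h)\quad(i\text{ odd}).$$

Perform the following splittings.

1. Split $\bar z$ horizontally between $z^0$ and one of the points $\bar b(K,1)$, $\bar b(K^{-1},1)$. The weight of $z^0$ is at least $c$, uniformly in $h$.
2. For $i<n$, split $z^i$ between $z^{i+1}$ and the point $\bar be^{-ih}(K,1)$ if $i$ is even, or $\bar be^{-ih}(1,K)$ if $i$ is odd. The weight of $z^{i+1}$ is
$$\kappa(h)=\frac{K-e^h}{K-e^{-h}} .$$
3. Split $z^n$ between $\bar be^{-nh}(1,1)$ and $\bar be^{-nh}(K,1)$. The first point has weight at least $c$. Replace it by the dilation of $\nu_*$ by the factor $\bar be^{-nh}$.

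The result $\nu^{n,h}$ has barycenter $\bar z$ and rank at most $n+4$. Material $2$ has a proportion $\theta'\ge c\,\kappa(h)^n$. Only the core contributes to $J$, and its mass is $\theta'/\delta$. So $J\le C\theta'e^{-2nh}$.

The function $-\log\kappa$ is smooth and odd, with positive derivative on $[-h_0,h_0]$ and derivative $q$ at $0$. Hence

$$ch\le-\log\kappa(h)\le qh+Ch^3\qquad(0\le h\le h_0). \tag{18}$$

*Proof of the upper bound in* (6). Fix a large constant $A\ge1$ and assume $A\theta<1$. Let $n$ be the largest even integer with $n\le r-5$. Let $h$ be the largest number in $[0,h_0]$ with $\kappa(h)^n\ge A\theta$.

Give $\nu^{n,h}$ the weight $\theta/\theta'\le C/A$, and give the remaining weight to a mixture of $\nu^+$ and $\nu^-$. To obtain the total proportions $t(\theta)$, this mixture must contain material $1$ in a proportion $m+O(1/A+\theta)$. That is possible if $A$ is large and $\theta_0$ is small. We get an admissible laminate of rank at most $r$ with

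$$J\le C\theta e^{-2nh}.$$

Suppose that $\kappa(h)^n=A\theta$. Then $n\ge2$, so $r\le4n$. By (18), $nh\le C\ell$, and thus $nh^3\le Cg$. By (18) again, $qnh\ge\ell-\log A-Cg$. Hence $J\le C\theta^{1+2/q}e^{Cg}$, as required.

Otherwise $h=h_0$ and $\kappa(h_0)^n>A\theta$. Then $r\le C\ell$, so $g\ge c\ell$, and $J\le C\theta\le C\theta^Ke^{Cg}$. $\square$

Taking $r\ge\ell^{3/2}$ gives the upper bound in (5). With (4) and Lemma 3.1, this completes the proof of Theorem 1.1. The last assertion of Theorem 1.2 follows by comparing (5) and (6).

*Proof of Corollary 1.3.* Choose $v\ne0$ with $L_1v=\alpha L_0v$. Then $\alpha>0$ and $\alpha\ne1$. If $v_0,v_1$ are the positive multiples of $v$ with $v_j\cdot L_jv_j=1$, then

$$v_0\cdot(L_0+L_1)v_1=\alpha^{1/2}+\alpha^{-1/2}>2 .$$

Since $N\ge2$, we can move $v_1$ continuously to $-v_1$ on the ellipsoid $\{v\cdot L_1v=1\}$. The left side then takes every value in $(2,\alpha^{1/2}+\alpha^{-1/2}]$, so we can arrange (2) with $K$ irrational. The positive definite matrices

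$$Q_j=L_j+\mathrm{Id}-\frac{v_jv_j^\top}{|v_j|^2}\quad(j=0,1),\qquad Q_2=L_2+\mathrm{Id}$$

satisfy (H) with $\gamma=1$.

Let $B\le W$ be semialgebraic. Along (3), $(B-LB)_+$ is a semialgebraic function of small $\theta>0$. By Puiseux expansion ([3]), it either vanishes near $0$ or is asymptotic to a positive multiple of $\theta^{K'}$ with $K'$ rational. In the second case (5) forces $K'\ge K$, and hence $K'>K$. The choice $B=W$ would contradict the lower bound in (5), so $W$ is not semialgebraic. $\square$

## 7. The Dirichlet problem

We now prove Theorem 1.4. Dividing all the $L_j$ by $\sqrt{\alpha_0\alpha_1}$ does not change $(\mathcal P)$, so we may assume $\alpha_0=K^{-1}$ and $\alpha_1=K$. Then (H) holds with $\gamma=0$, $v_0=K^{1/2}e_1$ and $v_1=K^{-1/2}e_1$.

For a design with state $u$ and current $V=\sum_j\mathcal X_jL_j\nabla u$, the coordinates of $z=(\nabla u,V)$ are

$$a=\partial_1u,\qquad b=V_1,\qquad z'=(\nabla'u,V'),$$

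where the primes on $\nabla u$ and $V$ denote the last $N-1$ components. The means of $a$ and $b$ are $\bar a=1$ and

$$\bar b=\int_\Omega V\cdot\nabla x_1=\int_\Omega V\cdot\nabla u\ge c .$$

**Lower bound.** The current is not prescribed on $\partial\Omega$, so Proposition 4.4 does not apply directly. We use a heat flow with mixed boundary conditions.

For $k_1\ge0$ and $k_2,\dots,k_N\ge1$, let $f_k$ be the $L^2$-normalization of $\cos(\pi k_1x_1)\prod_{i\ge2}\sin(\pi k_ix_i)$. These functions form an orthonormal basis of $L^2(\Omega)$. Expand $a-1=\sum a_kf_k$ and $b-\bar b=\sum b_kf_k$, and put

$$a^s=1+\sum_ke^{-\pi^2|k|^2s}a_kf_k,\qquad b^s=\bar b+\sum_ke^{-\pi^2|k|^2s}b_kf_k .$$

For $k_1\ge1$, let $g_k$ be the normalization of $\prod_{i\ge1}\sin(\pi k_ix_i)$, and write $u-x_1=\sum u_kg_k$ in $H_0^1(\Omega)$. Then $a_k=\pi k_1u_k$ for $k_1\ge1$, and $a_k=0$ for $k_1=0$. Hence

$$\int_0^\infty\|\nabla'a^s\|_2^2\,ds=\frac12\sum_k\frac{|k'|^2}{|k|^2}a_k^2\le\frac12\|\nabla'u\|_2^2 .$$

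Testing $\operatorname{div}V=0$ with $g_k$ gives $k_1b_k=-\sum_{i\ge2}k_iV_{i,k}$. Here $V_{i,k}$ are the coefficients of $V_i$ in the orthonormal system $\{\partial_ig_k/(\pi k_i)\}_k$. By the Cauchy–Schwarz and Bessel inequalities,

$$\int_0^\infty\|\partial_1b^s\|_2^2\,ds=\frac12\sum_k\frac{k_1^2}{|k|^2}b_k^2\le\frac12\|V'\|_2^2 .$$

The vectors $A=\nabla a^s$ and $B=\nabla b^s$ satisfy the hypothesis of (11) with $\delta^2=|\nabla'a^s|^2+|\partial_1b^s|^2$.

Fix $\varepsilon>0$, and let $\widetilde\Psi$ be $\Psi(\cdot/\varepsilon)$ minus its tangent affine function at $(1,\bar b)$. On the faces $x_1=0$ and $x_1=1$, the normal derivatives of $a^s$ and $b^s$ vanish. On the other faces, $(a^s,b^s)=(1,\bar b)$, where $D\widetilde\Psi=0$. Integration by parts therefore produces no boundary term, and (11) gives

$$\frac d{ds}\int_\Omega\widetilde\Psi(a^s,b^s)\le\frac C{\varepsilon^2}\big(\|\nabla'a^s\|_2^2+\|\partial_1b^s\|_2^2\big).$$

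The pair $(a^s,b^s)$ tends in $L^2$ to $(a,b)$ as $s\to0$, and to $(1,\bar b)$ as $s\to\infty$. Integrating in $s$, and using that $(a,b)$ has mean $(1,\bar b)$, we obtain

$$\Psi\Big(\frac1\varepsilon,\frac{\bar b}\varepsilon\Big)\le\int_\Omega\Psi\Big(\frac a\varepsilon,\frac b\varepsilon\Big)+\frac C{\varepsilon^2}\int_\Omega|z'|^2 .$$

By (10), the distribution of $z$ satisfies (13), with $\bar y=\min\{1,\bar b\}\ge c$. It also satisfies (8), with $J=I(\mathcal X)$. As in (14), we conclude that $I(\mathcal X)\ge c\,\theta^K$.

**Upper bound.** In (3), choose $\beta_0=\beta_1$ so that $\lambda=e_1$. Section 6 provides a laminate $\nu=\sum_jt_j\nu_j$ with finite support, proportions $t(\theta)$ and cost $J\le C\theta^K$.

By Lemma 2.3 and Proposition 2.1, $\nu$ is generated by div-curl fields $z^{(n)}=(\nabla u^{(n)},V^{(n)})$ with equi-integrable squares. After adding constants, $u^{(n)}\to x_1$ in $L^2$. The usual cut-off then lets us assume that $u^{(n)}=x_1$ on $\partial\Omega$.

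The distance from $z^{(n)}$ to $\operatorname{supp}\nu$ tends to zero in $L^2$. The set on which a given atom $\zeta$ is the nearest one has measure tending to $\nu\{\zeta\}$. By moving sets of vanishing measure and subdividing, we obtain partitions of $\Omega$ into sets $E^{(n)}_{j,\zeta}$ such that

$$|E^{(n)}_{j,\zeta}|=t_j\nu_j\{\zeta\},\qquad z^{(n)}-\sum_{j,\zeta}\zeta\,\mathbf 1_{E^{(n)}_{j,\zeta}}\to0\quad\text{in }L^2 .$$

Place material $j$ on $\bigcup_\zeta E^{(n)}_{j,\zeta}$. This design $\mathcal X^{(n)}$ has exactly the required proportions, and

$$V^{(n)}-\sum_j\mathcal X_j^{(n)}L_j\nabla u^{(n)}\to0\quad\text{in }L^2.$$

By uniform ellipticity, its state differs from $u^{(n)}$ by $o(1)$ in $H^1$. Hence $I(\mathcal X^{(n)})\to J\le C\theta^K$. $\square$

## 8. Final remarks

The third conductivity plays no role in the exponent. In particular $L_2=L_0$ is allowed. The state law is then that of the two-phase problem in [9], and the only new feature is a set of prescribed volume on which a different cost is charged.

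Section 6 of [9] leaves open whether the identity $\int\omega\,d\nu=\omega(\bar\nu)$ is enough to make $\nu$ a div-curl Young measure. The measure in Lemma 3.1 satisfies this identity and is supported in $\Lambda_0\cup\Lambda_1$. It has $\mathcal E=0$ on its support and an atom at the origin, so it violates (13) as $\varepsilon\to0$. Thus (13) is a further necessary condition, already for two materials.

Hypothesis (H) is a resonance, but the failure of the semidefinite bound is not confined to resonant costs. If the $L_j$ are positive definite, all competing measures satisfy $\int|\xi|^2d\nu\le C\lambda\cdot\rho$, so $W$ and $LB$ are Lipschitz functions of the $Q_j$. For each small $\theta$, the inequality $LB<W$ therefore persists on an open set of costs.

We have not determined the best constants in (5) and (6), or the exponent when the kernels of $R_0$ and $R_1$ have higher dimension. The conjecture in [9] on the support of optimal solutions for two materials is a separate question, which our results do not address.

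## References

[1] A. Agazzi, K. Astala, R. Bañuelos, et al.: Sharp higher integrability theory, Part I: The $L^p$-norm of the Beurling–Ahlfors transform, arXiv:2609.28311 (2026).

[2] K. Astala: Area distortion of quasiconformal mappings, Acta Math. 173 (1994) 37–60.

[3] J. Bochnak, M. Coste, M.-F. Roy: Real Algebraic Geometry, Springer, Berlin (1998).

[4] M. Braverman, A. Garg, D. Pankratov, O. Weinstein: From information to exact communication, in: Proc. 45th ACM Symposium on Theory of Computing (2013) 151–160.

[5] G. Bruno, F. Pasqualotto: Quasiconvexity for the Dacorogna–Marcellini energy, arXiv:2608.06367 (2026).

[6] I. Fonseca, S. Müller: A-quasiconvexity, lower semicontinuity and Young measures, SIAM J. Math. Anal. 30 (1999) 1355–1390.

[7] J. Casado-Díaz, J. Couce-Calvo, J. D. Martín-Gómez: Relaxation of a control problem in the coefficients with a functional of quadratic growth in the gradient, SIAM J. Control Optim. 47 (2008) 1428–1459.

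[8] D. Faraco: Milton's conjecture on the regularity of solutions to isotropic equations, Ann. Inst. H. Poincaré Anal. Non Linéaire 20 (2003) 889–909.

[9] U. Fidalgo Prieto, P. Pedregal: A general lower bound for the relaxation of an optimal design problem with a general quadratic cost functional, and a general linear state equation, J. Convex Anal. 19 (2012) 281–294.

[10] Y. Grabovsky: Optimal design problems for two-phase conducting composites with weakly discontinuous objective functionals, Adv. Appl. Math. 27 (2001) 683–704.

[11] G. W. Milton: Modelling the properties of composites by laminates, in: Homogenization and Effective Moduli of Materials and Media, Springer, New York (1986) 150–174.

[12] S. Müller: Rank-one convexity implies quasiconvexity on diagonal matrices, Int. Math. Res. Not. 1999(20) 1087–1095.

[13] A. Osękowski: Sharp Martingale and Semimartingale Inequalities, Birkhäuser, Basel (2012).

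[14] V. Nesi: Quasiconformal mappings as a tool to study certain two-dimensional G-closure problems, Arch. Rational Mech. Anal. 134 (1996) 17–51.

[15] P. Pedregal: Div-curl Young measures and optimal design in any dimension, Rev. Mat. Complut. 20 (2007) 239–255.

[16] S. Petermichl, A. Volberg: Heating of the Ahlfors–Beurling operator: weakly quasiregular maps on the plane are quasiregular, Duke Math. J. 112 (2002) 281–305.
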